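\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cN}{\mathcal N}

\begin{document}

\noindent{\Large\bf Third-order asymptotics of maximum likelihood\\ estimation in the sub-fractional Vasicek model}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} For every Hurst index $H\in(0,1)$, we prove that the maximum likelihood estimators of the two drift parameters of the mean-reverting sub-fractional Vasicek model are jointly asymptotically normal and efficient, with convergence of all moments. No hypothesis on the observed information is needed. We then expand the distribution and the moments of the normalized estimator of the mean reversion, with explicit coefficients and error $o(1/T)$. To this accuracy the estimator has the same law as in the Brownian model observed for an explicit additional length of time. When the long-term level is unknown, this equivalence holds if and only if $H<3/4$.

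\NI{\bf Keywords and phrases:} Sub-fractional Vasicek model; maximum likelihood estimation; Fisher information; Edgeworth expansion; Mellin transform.

\NI{\bf MSC 2020:} Primary 62M09, Secondary 60G22, 62E20.

\section{Introduction}

Likelihood methods for equations driven by a fractional Brownian motion (fBm) are well developed (cf. Prakasa Rao [17]). Less is known when the noise is the {\it sub-fractional Brownian motion} (sub-fBm) of Bojdecki et al. [2]. This is the continuous centered Gaussian process $\zeta^H$, $0<H<1$, with covariance
$$C_H(s,t)=s^{2H}+t^{2H}-\tfrac12[(s+t)^{2H}+|s-t|^{2H}].$$
Dzhaparidze and van Zanten [7] represented it as a Wiener integral, and Tudor [24] proved a Girsanov theorem for it. Diedhiou et al. [5] considered drift estimation under such a noise. Least squares estimators were studied by Mendy [13] for the Ornstein-Uhlenbeck equation and by Xiao et al. [27] for the Vasicek equation. Cai et al. [3] treated a mixed sub-fractional noise. Prakasa Rao [18] gave a Berry-Esseen type bound for the maximum likelihood estimator (MLE), assuming that the observed information concentrates.

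The model of Vasicek [26] has the drift $\alpha-\beta X_t$ and the long-term level $\mu=\alpha/\beta$. For Brownian noise, the bias and the risk of the MLE are discussed in Liptser and Shiryaev [11, Chapter 17] and Tang and Chen [23], and third-order expansions for ergodic diffusions are given in Sakamoto and Yoshida [20]. For fBm and $\alpha=0$, Kleptsyna and Le Breton [10] found the Laplace transform of the observed information in closed form. Formulas of this type underlie the work of Bercu et al. [1] and Tanaka [21]. Limit laws of the MLE in the fractional Vasicek model are due to Lohvinenko and Ralchenko [12] and Tanaka et al. [22]; see also Chiba and Takabatake [4]. For moment estimators under fBm, Douissi [6] obtained Berry-Esseen bounds, and Tudor and Yoshida [25] found the first correction to the normal law for $\frac12<H<\frac34$.

The closest work is Prakasa Rao [19], where the MLE $(\tilde\alpha_T,\tilde\beta_T)$ of the sub-fractional Vasicek model is derived for $H>\frac12$. Theorem 4.1 of [19] gives asymptotic normality and convergence of moments for the MLE $\beta_T^*$ in the centered model. It assumes that the observed information divided by $T$ converges to some constant $C_{H,\beta}>0$ and has bounded moments. These assumptions are not verified there, the constant is not identified, and the limit law of $(\tilde\alpha_T,\tilde\beta_T)$ is left open.

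We have two aims. The first is to show that the assumptions hold for all $H\in(0,1)$, with $C_{H,\beta}=1/(2\beta)$, and to find the joint limit law (Theorems 4.3 and 4.4). The second and main aim is to replace the limit theorem by an expansion accurate enough to show the effect of $H$ (Theorem 5.4). It gives, for example,
$$E(\tilde\beta_T-\beta)^2=\frac{2\beta}{T}+\frac{33-2\gamma}{T^2}+o(T^{-2}),$$
where $x_0$ is the initial value and
\begin{equation}
\gamma=\frac{2}{\pi}(1-H)\cot(\pi H)+\frac{\beta^{2H}(x_0-\mu)^2}{\Gamma(2H)\sin^2(\pi H)}.\tag{1.1}
\end{equation}
For $H<\frac34$, the law of $\tilde\beta_T$ agrees up to $o(1/T)$ with its law in the Brownian model started at $\mu$ and observed on $[0,T+\gamma/\beta]$. For $H\ge\frac34$, an explicit term of order $T^{2H-5/2}$ prevents this (Theorem 5.6). The proofs use no closed formula for a Laplace transform. They rest on a commutator estimate and a trace identity (Lemmas 4.1 and 4.2).

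\section{Sub-fractional Brownian motion}

We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $\|\cdot\|_2$ for the Hilbert-Schmidt norm, and $f\otimes g$ for the operator with kernel $f(t)g(s)$. An operator $B$ on $L^2(0,\infty)$ is {\it causal} if, for every $T$, the restriction of $Bf$ to $(0,T)$ depends only on that of $f$. It then acts on locally square integrable functions and induces an operator $B_T$ on $L^2(0,T)$. Constants $C$ and those implied by $O(\cdot)$ may depend on the parameters, but not on $T$.

We need the representation of [7] in a factorized form. Factorizing the spectrum of a self-similar process in logarithmic time is a known device (cf. Nuzman and Poor [15], Picard [16]). We use the Mellin transform
$$\hat f(z)=\int_0^\infty f(t)t^{-z-1/2}dt,\qquad \la f,g\ra=\frac1{2\pi}\int_{\mathbb R}\hat f(i\tau)\overline{\hat g(i\tau)}\,d\tau,$$
and the classical integral
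\begin{equation}
\int_{\mathbb R}\frac{d\tau}{\cosh\pi\tau+\cos\pi a}=\frac{2a}{\sin\pi a},\qquad 0<a<1.\tag{2.1}
\end{equation}
Let $\sigma=(\Gamma(2H+1)\sin\pi H)^{1/2}$ and
\begin{equation}
m(z)=\frac{\Gamma(\frac z2+\frac14)\Gamma(\frac z2+\frac34)}{\Gamma(\frac{z+H}2)\Gamma(\frac{z+2-H}2)}
=\frac{2^{1/2-z}\sqrt\pi\,\Gamma(z+\frac12)}{\Gamma(\frac{z+H}2)\Gamma(\frac{z+2-H}2)}.\tag{2.2}
\end{equation}
The reflection formula gives
\begin{equation}
|m(i\tau)|^2=1-\frac{\cos\pi H}{\cosh\pi\tau}.\tag{2.3}
\end{equation}
Hence $\widehat{Lf}(i\tau)=m(i\tau)\hat f(i\tau)$ defines a bounded operator $L$ on $L^2(0,\infty)$ with bounded inverse. We put $L^{-*}=(L^{-1})^*$.

\NI{\bf Lemma 2.1:} {\it The operators $L$ and $L^{-1}$ are causal. There is $\ell\in C^1[0,1]$ such that
$$Lf(t)=f(t)+\frac1t\int_0^t\ell(s/t)f(s)\,ds,$$
and $Lt^{z-1/2}=m(z)t^{z-1/2}$ for $\Re z>0$.}

\NI{\bf Proof:} In the half-plane $\Re z\ge-2$, the function $m$ has at most simple poles at $-\frac12$ and $-\frac32$, and Stirling's formula gives $m(z)=1+a_1z^{-1}+a_2z^{-2}+O(|z|^{-3})$. Let $c_0,c_1$ be the two residues. Choose $c_2,c_3$ so that
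$$r(z)=m(z)-1-\sum_{n=0}^3\frac{c_n}{z+n+1/2},$$
which is holomorphic in this half-plane, is $O(|z|^{-3})$. Put
$$\ell(x)=\sum_{n=0}^3c_nx^n+\frac1{2\pi i}\int_{\Re z=-2}r(z)x^{-z-1/2}dz.$$
The integral is a $C^1$ function of $x\ge0$. Moving the contour to the right shows that it vanishes for $x\ge1$. By Mellin inversion, $m(z)=1+\int_0^1\ell(x)x^{z-1/2}dx$ for $\Re z\ge0$, which proves the assertions about $L$.

The function $1/m$ is holomorphic and bounded in $\Re z>-H/2$. The Paley-Wiener theorem, in the variable $\log t$, shows that $L^{-1}$ is causal. $\Box$

\medskip
Let $J$ be the Riemann-Liouville integral of order $H+\frac12$, that is, $Jf(t)=\la r_t,f\ra$ with $r_t(s)=(t-s)_+^{H-1/2}/\Gamma(H+\frac12)$. Define
$$K=\sigma JL^{-1}.$$
Its kernel $K(t,\cdot)=\sigma L^{-*}r_t$ vanishes outside $[0,t]$.

\NI{\bf Theorem 2.2:} {\it There is a Brownian motion $W$, generating the same filtration as $\zeta^H$, such that $\zeta^H_t=\int_0^tK(t,s)\,dW_s$.}

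\NI{\bf Proof:} Let $q_t(u)=(1-\cos ut)u^{-H-1/2}$. The formula
$$\int_0^\infty(1-\cos ut)u^{-1-a}du=\frac{\pi t^a}{2\Gamma(1+a)\sin(\pi a/2)},\qquad 0<\Re a<2,$$
with $a=2H$ gives $C_H(s,t)=\frac{2\sigma^2}{\pi}\la q_s,q_t\ra$. With $a=H+i\tau$ it gives $\hat q_t(i\tau)$. Also $\hat r_t(i\tau)=t^{H-i\tau}\Gamma(\frac12-i\tau)/\Gamma(1+H-i\tau)$. By Parseval's identity and (2.3), both $C_H(s,t)$ and $\la K(s,\cdot),K(t,\cdot)\ra$ equal
$$\frac{\sigma^2}{2}\int_{\mathbb R}\frac{(st)^H\cos(\tau\log(s/t))\,d\tau}{|\Gamma(1+H+i\tau)|^2(\cosh\pi\tau-\cos\pi H)}.$$
Since $K$ is injective on $L^2(0,T)$, the functions $K(t,\cdot)$, $t\le T$, span a dense subspace of $L^2(0,T)$. So $K(t,\cdot)\mapsto\zeta^H_t$ extends to an isometry, and we take for $W_t$ the image of $1_{[0,t]}$. $\Box$

\medskip
By Lemma 2.1,
\begin{equation}
Kt^{z-1/2}=\frac{\sigma\,\Gamma(z+\frac12)}{m(z)\Gamma(z+H+1)}\,t^{z+H},\qquad\Re z>0.\tag{2.4}
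\end{equation}
As $m(1-H)=2^{H-1/2}$, we have $Kj(t)=t$ for
$$j(t)=d_Ht^{1/2-H},\qquad d_H=\frac{2^{H-1/2}}{\sigma\,\Gamma(\frac32-H)}.$$
The process $M^H_t=\int_0^tj\,dW$ is the fundamental martingale of [24] and [19]. Its quadratic variation is $w_t=\lambda_Ht^{2-2H}$, where $\lambda_H=d_H^2/(2-2H)$.

\NI{\bf Lemma 2.3:} {\it There is $h\in L^2(0,\infty)$ with $Kh(t)=1-e^{-t}$. It satisfies $|h(t)|\le Ct^{-3/2}$ and}
$$\|h\|^2=\frac{H}{\sigma^2\sin\pi H},\qquad\int_0^\infty jh\,dt=\frac1{\sigma^2\sin\pi H}.$$

\NI{\bf Proof:} The function
$$\hat h(z)=\frac{\pi m(z)}{\sigma\Gamma(z+\frac12)\sin\pi(z+H)}
=\frac{2^{-1/2-z}\sqrt\pi\;\Gamma(1-\frac{z+H}2)}{\sigma\cos\frac{\pi(z+H)}2\;\Gamma(\frac{z+2-H}2)}$$
is holomorphic in the strip $-1-H<\Re z<1-H$ and decays exponentially on vertical lines. Define $h(t)=\frac1{2\pi i}\int\hat h(z)t^{z-1/2}dz$ along any vertical line in the strip. The line $\Re z=-1$ gives the pointwise bound. A line with $0<\Re z<1-H$ gives, by (2.4) and the substitution $u=z+H$,
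$$Kh(t)=-\frac1{2\pi i}\int\Gamma(-u)t^u\,du=1-e^{-t}.$$
By (2.3), $|\hat h(i\tau)|^2=\pi\sigma^{-2}(\cosh\pi\tau+\cos\pi H)^{-1}$, so (2.1) gives $\|h\|^2$. Finally, $\int_0^\infty jh\,dt=d_H\hat h(H-1)$, which has the stated value. $\Box$

\section{Sub-fractional Vasicek model}

Suppose that we observe on $[0,T]$ the solution of
\begin{equation}
dX_t=(\alpha-\beta X_t)dt+d\zeta^H_t,\qquad X_0=x_0.\tag{3.1}
\end{equation}
Here $H\in(0,1)$ and $x_0\in\mathbb R$ are known, and $\theta=(\alpha,\beta)\in\mathbb R\times(0,\infty)$. Let $P_\theta^T$ be the law of the observation and let $\mu=\alpha/\beta$. Put
$$Vf(t)=\int_0^te^{-\beta(t-s)}f(s)\,ds,\qquad A=LVL^{-1}.$$
The operator $A$ is bounded and causal, and each $A_T$ is Hilbert-Schmidt. Since $J$ and $V$ commute, $KA=VK$. In particular, $K(j-\beta Aj)(t)=(1-e^{-\beta t})/\beta$. Solving (3.1) gives
$$\int_0^tX_s\,ds=\mu t+(x_0-\mu)\frac{1-e^{-\beta t}}\beta+V\zeta^H(t).$$
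By the stochastic Fubini theorem, $\int_0^tX_s\,ds=Kp(t)$, where
\begin{equation}
p=\mu j+Y,\qquad Y_t=(x_0-\mu)(j-\beta Aj)(t)+\int_0^tA(t,s)\,dW_s.\tag{3.2}
\end{equation}

The process $p$ is determined by the observation, because $K$ is injective. So is $\tilde W_t=W_t+\int_0^t(\alpha j-\beta p)ds$. Indeed, $W_t$ is an almost sure limit of linear combinations of values of $\zeta^H$, and the same combinations of $X-x_0=K(\alpha j-\beta p)+\zeta^H$ converge to $\tilde W_t$.

\NI{Maximum likelihood estimation:}

For $\theta'=(\alpha',\beta')$, let
$$\Lambda_T(\theta')=\int_0^T(\alpha'j-\beta'p)\,d\tilde W-\frac12\int_0^T(\alpha'j-\beta'p)^2dt.$$
This is the function (3.9) of [19], in whose notation $P_H=p/j$ and $dZ=j\,d\tilde W$. Let $v=j/\sqrt{w_T}$, which is a unit vector of $L^2(0,T)$, and put
$$\xi_T=\int_0^Tv\,dW,\quad\eta_T=\int_0^TvY\,dt,\quad N_T=\int_0^TY\,dW,\quad S_T=\int_0^TY^2dt.$$

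\NI{\bf Theorem 3.1:} {\it Let $\beta'>0$, $a=\sqrt{w_T}(\alpha'-\mu\beta')$ and $b=\beta'-\beta$. Then, under $P^T_\theta$,}
\begin{equation}
\log\frac{dP^T_{\theta'}}{dP^T_\theta}=\Lambda_T(\theta')-\Lambda_T(\theta)=a\xi_T-bN_T-\tfrac12(a^2-2ab\eta_T+b^2S_T).\tag{3.3}
\end{equation}

\NI{\bf Proof:} Let $g=av-bY=(\alpha'-\alpha)j-(\beta'-\beta)p$. For every $\theta'\in\mathbb R^2$, the last two members of (3.3) equal $\int_0^Tg\,dW-\frac12\int_0^Tg^2dt$. The process $g$ is adapted and Gaussian with $E\int_0^Tg^2dt<\infty$. Hence Novikov's condition holds on short subintervals, and Girsanov's theorem applies (cf. [9, Corollary 3.5.14]). Under the new measure $\zeta^H-Kg$ is a sub-fBm, so $X$ solves (3.1) with parameter $\theta'$. The density is a function of the observation, since $X$ and $W$ generate the same filtration. $\Box$

\medskip
As in formulas (3.17) and (3.18) of [19], the MLE $(\tilde\alpha_T,\tilde\beta_T)$ is the maximizer of $\Lambda_T$ over $\mathbb R^2$. If the level $\mu$ is known, we maximize on the line $a=0$ and obtain the MLE $\beta_T^*$. We treat both cases together by writing
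$$\beta_T^{(0)}=\beta_T^*,\qquad\beta_T^{(1)}=\tilde\beta_T.$$
For $k=0,1$, put $N_T^{(k)}=N_T-k\xi_T\eta_T$ and $S^{(k)}_T=S_T-k\eta_T^2$. From (3.3),
\begin{equation}
\beta_T^{(k)}-\beta=-\frac{N_T^{(k)}}{S_T^{(k)}},\qquad\sqrt{w_T}\,(\tilde\alpha_T-\mu\tilde\beta_T)=\xi_T+(\tilde\beta_T-\beta)\eta_T.\tag{3.4}
\end{equation}
Here $S^{(k)}_T=\|\Pi Y\|^2$, where $\Pi=I-k\,v\otimes v$ is an orthogonal projection in $L^2(0,T)$. This is positive almost surely, since $\Pi A_T\neq0$. The normalized errors are
$$U_T=\sqrt{w_T}\,(\tilde\alpha_T-\mu\tilde\beta_T),\qquad R_T^{(k)}=\sqrt{\frac T{2\beta}}\,(\beta_T^{(k)}-\beta).$$

\NI{\bf Remarks:} Theorem 4.1 of [19] concerns the case $k=0$, $x_0=\mu$. In that case $S_T$ is the integral $\int_0^T\tilde P_H^2\,d\la M^H\ra$ which appears in its hypotheses.

The map $X_t\mapsto\beta^HX_{t/\beta}$ carries the model with data $(\alpha',\beta',x_0,T)$ to the model with data $(\beta^{H-1}\alpha',\beta'/\beta,\beta^Hx_0,\beta T)$. It preserves likelihood ratios. Therefore it preserves $U_T$, $R_T^{(k)}$ and $\beta^2S^{(k)}_T$, and it also preserves $\gamma$. {\it In all the lemmas and proofs below we may and do take $\beta=1$.} We then write $\delta=x_0-\mu$ and $\eps=\sqrt{2/T}$. By Lemma 2.3,
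\begin{equation}
j-Aj=h,\qquad Y_t=\delta h(t)+\int_0^tA(t,s)\,dW_s.\tag{3.5}
\end{equation}

\section{Information and joint limit law}

For $H=\frac12$ we have $L=I$ and $A=V$. We first show that $D=A-V$ is small for every $H$.

\NI{\bf Lemma 4.1:} {\it The kernel of $D$ satisfies $\|D(t,\cdot)\|\le C(1+t)^{-3/2}$.}

\NI{\bf Proof:} We have $D=FL^{-1}$ with $F=LV-VL$. By Lemma 2.1, for $s<t$,
$$F(t,s)=\int_0^{t-s}e^{-u}\Big[\frac1t\,\ell\Big(\frac{s+u}t\Big)-\frac1{t-u}\,\ell\Big(\frac s{t-u}\Big)\Big]du.$$
The two arguments of $\ell$ differ by at most $u/t$, and $\ell$ is bounded and Lipschitz. Hence
\begin{equation}
|F(t,s)|\le\frac Ct\int_0^{t-s}\frac{ue^{-u}}{t-u}\,du.\tag{4.1}
\end{equation}
Minkowski's inequality gives
$$\|F(t,\cdot)\|\le\frac Ct\int_0^t\frac{ue^{-u}}{\sqrt{t-u}}\,du\le C(1+t)^{-3/2}.$$
The lemma follows from $D(t,\cdot)=L^{-*}F(t,\cdot)$. $\Box$

\NI{\bf Lemma 4.2:} {\it We have}
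$$\Delta:=\int_0^\infty\big(\|A(t,\cdot)\|^2-\|V(t,\cdot)\|^2\big)dt=\frac{(1-H)\cot\pi H}{\pi}.$$

\NI{\bf Proof:} By Lemma 4.1, the integral
$$A^*A-V^*V=\int_0^\infty\big[A(t,\cdot)\otimes A(t,\cdot)-V(t,\cdot)\otimes V(t,\cdot)\big]dt$$
converges in trace norm, and its trace is $\Delta$. On $L^2(0,\infty)$ we have $V+V^*=2V^*V$. Thus $\Theta=I-2V$ is an isometry, and
\begin{equation}
\Xi:=(I-2A)^*(I-2A)-I=4(A^*A-V^*V)-2(D+D^*).\tag{4.2}
\end{equation}

We compute $\Xi$ in a second way. Let $g_u(t)=e^{-ut}$. The Carleman operator $\frac1\pi\int_0^\infty g_u\otimes g_u\,du$ has kernel $1/(\pi(t+s))$ and Mellin multiplier $1/\cosh\pi\tau$. So (2.3) gives, in the weak sense,
$$L^*L=I-\frac{\cos\pi H}{\pi}\int_0^\infty g_u\otimes g_u\,du.$$
Since $I-2A=L\Theta L^{-1}$ and $\Theta^*g_u=\frac{u-1}{u+1}g_u$, we obtain
$$\Xi=L^{-*}(\Theta^*L^*L\Theta-L^*L)L^{-1}=\frac{4\cos\pi H}\pi\int_0^\infty\frac{u}{(1+u)^2}\,L^{-*}g_u\otimes L^{-*}g_u\,du.$$
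Now $|\hat g_u(i\tau)|^2=\pi/(u\cosh\pi\tau)$. By (2.3) and (2.1), $\|L^{-*}g_u\|^2=(1-H)/(u\sin\pi H)$. Hence $\Xi$ is of trace class and
$$\tr\Xi=\frac4\pi(1-H)\cot\pi H.$$

By (4.2), $D+D^*$ is of trace class too, and it remains to show that its trace is zero. Fix $0<a<b$ and divide $(a,b)$ into intervals $G$ of equal length $d$. By (4.1), $|F|\le Cd^2/a^2$ on $G\times G$. The function $L^{-1}1_G$ vanishes to the left of $G$, and $F$ is causal. Therefore
$$|\la D1_G,1_G\ra|\le Ca^{-2}d^3\|1_G\|^2.$$
So the compression of $D+D^*$ to the span of these indicators has trace $O(d^2)$. For a trace class operator, traces of compressions converge when the projections converge strongly. Letting $d\to0$, and then $a\to0$ and $b\to\infty$, we get $\tr(D+D^*)=0$. $\Box$

\medskip
We recall some facts on the first two Wiener chaoses (cf. [14, Chapter 2]). Let $Q=I_1(f)+I_2(B)$, where $I_1,I_2$ are Wiener-It\^o integrals and $B$ is a symmetric Hilbert-Schmidt operator, identified with its kernel. All $L^q$ norms, $1\le q<\infty$, are equivalent on such variables. Let $\lambda_n$ be the eigenvalues of $B$ and $f_n$ the coordinates of $f$ in an eigenbasis. For $2|\Re s|\,\|B\|<1$,
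\begin{equation}
Ee^{sQ}=\prod_n(1-2s\lambda_n)^{-1/2}\exp\Big(-s\lambda_n+\frac{s^2f_n^2}{2(1-2s\lambda_n)}\Big).\tag{4.3}
\end{equation}
Hence the cumulants of order $r\ge2$ satisfy
\begin{equation}
\kappa_r=2^{r-1}(r-1)!\tr B^r+2^{r-3}r!\,\la B^{r-2}f,f\ra,\qquad|\kappa_r|\le\frac{r!}2(2\|B\|)^{r-2}\kappa_2.\tag{4.4}
\end{equation}
By (3.5) and the product formula, with all norms taken over $(0,T)$,
\begin{equation}
\begin{split}
N_T^{(k)}&=-k\la v,A_Tv\ra+\delta I_1(\Pi h)+I_2\big(\tfrac12(\Pi A_T+A_T^*\Pi)\big),\\
S_T^{(k)}&=\delta^2\|\Pi h\|^2+\|\Pi A_T\|_2^2+2\delta I_1(A_T^*\Pi h)+I_2(A_T^*\Pi A_T).
\end{split}\tag{4.5}
\end{equation}

\NI{\bf Theorem 4.3:} {\it Let $0<H<1$ and let $\gamma$ be given by (1.1). Then
\begin{equation}
ES_T=\frac T{2\beta}+\frac{2\gamma-1}{4\beta^2}+O(T^{-1/2}).\tag{4.6}
\end{equation}
For $k=0,1$ and every $q\ge1$, $S_T^{(k)}/T$ converges to $1/(2\beta)$ almost surely, and in $L^q$ at the rate $O(T^{-1/2})$. Moreover $E(T/S_T^{(k)})^q=O(1)$ as $T\to\infty$.}

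\NI{\bf Proof:} We have $EY_t^2=\delta^2h(t)^2+\|A(t,\cdot)\|^2$ and $\|V(t,\cdot)\|^2=\frac12(1-e^{-2t})$. Lemmas 2.3 and 4.1 give
$$ES_T=\tfrac T2-\tfrac14+\Delta+\delta^2\|h\|^2+O(T^{-1/2}).$$
By Lemmas 2.3 and 4.2, $2\Delta+2\delta^2\|h\|^2=\gamma$. This proves (4.6).

The variables $\xi_T$ and $\eta_T$ are Gaussian with bounded means and variances. By (4.5), ${\rm Var}\,S_T\le C+2\|A\|^2\|A_T\|_2^2=O(T)$. The convergence in $L^q$ and its rate follow.

By Lemma 4.1, $Y$ differs from the ordinary Ornstein-Uhlenbeck process $\int_0^te^{-(t-s)}dW_s$ by a process with paths in $L^2(0,\infty)$. The ergodic theorem gives $S_T/T\to\frac12$ almost surely. By the Borel-Cantelli lemma, $\eta_n=O(\log n)$ almost surely along the integers. For $n\le T\le n+1$,
$$|\eta_T|\le|\eta_n|+\big((w_{n+1}-w_n)S_{n+1}/w_n\big)^{1/2}=|\eta_n|+O(1).$$
Thus $\eta_T=O(\log T)$ and $S_T^{(1)}/T\to\frac12$ almost surely.

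Finally, let $s_n$ be the singular values of $\Pi A_T$ and let $a=\|A\|$. Then $s_n\le a$, and $\sum s_n^2\ge\|A_T\|_2^2-a^2\ge T/3$ for large $T$. By the concavity of the logarithm, for $u>0$,
$$Ee^{-uS_T^{(k)}}\le\prod_n(1+2us_n^2)^{-1/2}\le(1+2ua^2)^{-\nu},\qquad\nu=T/(6a^2).$$
Integrating against $u^{q-1}/\Gamma(q)$ gives $E(S^{(k)}_T)^{-q}\le(2a^2)^{-q}\Gamma(\nu-q)/\Gamma(\nu)=O(T^{-q})$. $\Box$

\medskip
Let $\cN$ denote a standard normal variable, with distribution function $\Phi$ and density $\phi$.

\NI{\bf Theorem 4.4:} {\it Let $0<H<1$. The following hold as $T\to\infty$.

(i) The estimators $\tilde\alpha_T$, $\tilde\beta_T$ and $\beta^*_T$ are strongly consistent.

(ii) For $k=0,1$, the vector $(U_T,R_T^{(k)})$ converges in law to the standard normal law on $\mathbb R^2$. For all integers $r,s\ge0$,
$$E\big[U_T^r(R_T^{(k)})^s\big]=E\cN^r\,E\cN^s+O(T^{-1/2}).$$

(iii) The model is locally asymptotically normal, and the MLE is efficient in the sense that its normalized error is a central sequence. That is, for $a,b\in\mathbb R$ and $\theta_T=\theta+aw_T^{-1/2}(1,0)+b\sqrt{2\beta/T}\,(\mu,1)$,}
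$$\log\frac{dP^T_{\theta_T}}{dP^T_\theta}=aU_T+bR_T^{(1)}-\frac{a^2+b^2}2+o_P(1).$$

\NI{\bf Proof:} The martingale $N$ has quadratic variation $S$, so $N_T/T\to0$ almost surely. The law of the iterated logarithm for $M^H$ gives $\xi_T=O(\log T)$, and we saw that $\eta_T=O(\log T)$. Now (i) follows from (3.4).

By (3.4), Theorem 4.3 and H\"older's inequality, in every $L^q$,
\begin{equation}
R_T^{(k)}=-\eps N_T+O(\eps),\qquad U_T=\xi_T+O(\eps).\tag{4.7}
\end{equation}
For fixed $a,b$, the centered variable $a\xi_T-b\eps N_T$ has variance
$$a^2-2ab\eps\delta\la v,h\ra+b^2\eps^2ES_T=a^2+b^2+O(\eps).$$
Its second chaos kernel has operator norm $O(\eps)$. By (4.4), each of its cumulants of order at least three is $O(\eps)$. So each of its moments is within $O(\eps)$ of that of $\sqrt{a^2+b^2}\,\cN$. Polarization and (4.7) give (ii). Part (iii) follows from (3.3), (4.7) and Theorem 4.3. $\Box$

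\NI{\bf Remarks:} Theorem 4.3 verifies both hypotheses of Theorem 4.1 of [19], with $C_{H,\beta}=1/(2\beta)$. It also verifies the hypothesis of Theorem 3.2 of [19], because $\int_0^Tp^2dt\ge S_T^{(1)}$.

Since $\tilde\alpha_T-\alpha=w_T^{-1/2}U_T+\mu(\tilde\beta_T-\beta)$, Theorem 4.4 gives, for $H>\frac12$,
$$\big(T^{1-H}(\tilde\alpha_T-\alpha),\sqrt T(\tilde\beta_T-\beta)\big)\to N\big(0,{\rm diag}(\lambda_H^{-1},2\beta)\big)$$
in law and with all moments. This is the limit law left open in [19]. For $H<\frac12$, the vector $\sqrt T(\tilde\alpha_T-\alpha,\tilde\beta_T-\beta)$ converges to $\sqrt{2\beta}\,(\mu,1)\,\cN$.

\section{Asymptotic expansions}

Fix $k\in\{0,1\}$ and put
$$\rho_T=T^{-1/2}+kT^{2H-2},\qquad b_H=\frac1{\lambda_H\sigma^2\sin\pi H}=\frac{4^{1-H}(1-H)\Gamma(\frac32-H)^2}{\sin\pi H}.$$
As is usual for ratio statistics (cf. [1]), we pass to a quadratic form. By (3.4),
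\begin{equation}
\{\beta_T^{(k)}-\beta\le y\}=\{Q_y\ge0\},\qquad Q_y=N_T^{(k)}+yS_T^{(k)}.\tag{5.1}
\end{equation}
The first lemma measures the effect of estimating the level.

\NI{\bf Lemma 5.1:} {\it We have $\omega_T:=1-\la v,A_Tv\ra=b_HT^{2H-2}+O(T^{-1})$ and}
$$\la v,h\ra^2+\|v-A_Tv\|^2+\|v-A_T^*v\|^2=O(T^{-1}+T^{2H-2}).$$

\NI{\bf Proof:} By (3.5), $v-A_Tv=h/\sqrt{w_T}$ on $(0,T)$. Also $\int_T^\infty j|h|\,dt=O(T^{-H})$. So Lemma 2.3 gives everything except the bound for $v-A_T^*v$. By Lemma 4.1,
$$\|D_T^*v\|\le\int_0^Tv(t)\|D(t,\cdot)\|\,dt=O(T^{H-1}).$$
Extend $v$ by zero beyond $T$. Then $v-V_T^*v=\int_0^\infty e^{-u}(v-v(\cdot+u))\,du$. We claim that
$$\|v-v(\cdot+u)\|^2\le C\big((u/T)^{2-2H}+u/T\big).$$
This is clear for $u\ge T/2$. For $u<T/2$, the interval $(T-u,T)$ contributes $O(u/T)$. The interval $(0,T-u)$ contributes $O((u/T)^{2-2H})$ by scaling, because $\int_0^\infty(s^{1/2-H}-(s+1)^{1/2-H})^2ds<\infty$. Integration in $u$ completes the proof. $\Box$

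\NI{\bf Lemma 5.2:} {\it Let $c=(2\gamma-1)/4$. Uniformly in $|y|\le\frac12$, the cumulants of $Q_y$ satisfy}
\begin{align*}
\kappa_1(y)&=-k(1-\omega_T)+y\big(\tfrac T2+c-k\big)+O(|y|\rho_T),\\
\kappa_2(y)&=\tfrac T2(1+y)^2+c-2k+O(\rho_T+|y|),\\
\kappa_3(y)&=\tfrac{3T}2(1+y)^3+O(1),\qquad\kappa_4(y)=\tfrac{15T}2(1+y)^4+O(1).
\end{align*}

\NI{\bf Proof:} We have $E\eta_T^2=\delta^2\la v,h\ra^2+\|A_T^*v\|^2$ and $\|A_T^*v\|^2=1-2\omega_T+\|v-A_T^*v\|^2$. By (4.6) and Lemma 5.1,
\begin{equation}
ES_T^{(k)}=\tfrac T2+c-k+O(\rho_T).\tag{5.2}
\end{equation}
Together with (4.5), this gives $\kappa_1$.

By (4.5), $Q_y-EQ_y=I_1(f_y)+I_2(B_y)$, where
$$f_y=\delta(\Pi h+2yA_T^*\Pi h),\qquad B_y=\tfrac12(\Pi A_T+A_T^*\Pi)+yA_T^*\Pi A_T.$$
The norms $\|f_y\|$ and $\|B_y\|$ are bounded. For $r=2,3,4$, the term $\la B_y^{r-2}f_y,f_y\ra$ in (4.4) is a polynomial in $y$ with bounded coefficients. The coefficients of the polynomial $\tr B_y^r$ are linear combinations of traces of products of $n\ge2$ factors, each equal to $\Pi A_T$ or its adjoint. We simplify such a trace in three steps, each with error $O(1)$.

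First, we delete $\Pi$. This changes the product by an operator of bounded rank and bounded norm.

Second, we substitute $A_T=V_T+D_T$, expand, and discard the terms containing $D_T$ or $D_T^*$. A term with at least two such factors has trace $O(\|D\|_2^2)$, and $\|D\|_2<\infty$ by Lemma 4.1. A term with exactly one has a trace of the form $\tr(D_TM)$, where $M$ is a nonempty product of factors $V_T,V_T^*$. Since $\sup_t\|M(\cdot,t)\|\le1$, this is at most $\int_0^\infty\|D(t,\cdot)\|dt$ in absolute value.

Third, the remaining trace is
$$\int_{[0,T]^n}\psi_1(t_1-t_2)\cdots\psi_n(t_n-t_1)\,dt_1\cdots dt_n,\qquad\psi_l(u)=e^{-|u|}1_{\{\pm u>0\}}.$$
For fixed $t_1$, extending the other integrations to $\mathbb R$ causes an error of at most $Ce^{-\min(t_1,T-t_1)/2}$. By Fourier inversion, the trace equals $\frac T{2\pi}\int_{\mathbb R}\prod_l(1\pm iu)^{-1}du+O(1)$.

Summing these contributions, we obtain, coefficient by coefficient in $y$,
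$$\tr B_y^r=\frac T{2\pi}\int_{\mathbb R}\Big(\frac{1+y}{1+u^2}\Big)^rdu+O(1).$$
For $r=2,3,4$, the value of $\frac1{2\pi}\int(1+u^2)^{-r}du$ is $\frac14,\frac3{16},\frac5{32}$ respectively. By (4.4), this gives $\kappa_3$, $\kappa_4$ and
$$\kappa_2(y)=\tfrac T2(1+y)^2+\big(\kappa_2(0)-\tfrac T2\big)+O(|y|).$$
By (4.5), $\kappa_2(0)=ES_T^{(k)}+\tr(\Pi A_T)^2$. The kernel of $A_T$ is triangular, so $\tr A_T^2=0$. Also $\la A_T^*v,A_Tv\ra=1-2\omega_T+\la v-A_T^*v,v-A_Tv\ra$. By Lemma 5.1,
$$\tr(\Pi A_T)^2=-2k\la A_T^*v,A_Tv\ra+k\la v,A_Tv\ra^2=-k+O(\rho_T).$$
Now (5.2) gives $\kappa_2$. $\Box$

\medskip
Next we need a non-uniform Edgeworth bound, which we prove by the classical Fourier method. Let $\He_2(u)=u^2-1$, $\He_3(u)=u^3-3u$ and $\He_5(u)=u^5-10u^3+15u$.

\NI{\bf Lemma 5.3:} {\it Let $Q=I_1(f)+I_2(B)$ have variance one and cumulants $\kappa_r$. Suppose that $\|B\|_2^2\ge\frac14$ and $\|B\|\le\vartheta\le\frac1{100}$. Then, with an absolute constant $C$, for all $u\in\mathbb R$,}
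$$\Big|P(Q\le u)-\Phi(u)+\phi(u)\Big[\frac{\kappa_3}6\He_2(u)+\frac{\kappa_4}{24}\He_3(u)+\frac{\kappa_3^2}{72}\He_5(u)\Big]\Big|\le C\vartheta^3e^{-|u|}.$$

\NI{\bf Proof:} Let $d(u)$ be the expression inside the absolute value. Put
$$M(s)=Ee^{sQ},\qquad M_0(s)=e^{s^2/2}\Big(1+\frac{\kappa_3}6s^3+\frac{\kappa_4}{24}s^4+\frac{\kappa_3^2}{72}s^6\Big).$$
For $s=\pm1+it$, integration by parts gives $\int e^{su}d(u)\,du=(M_0(s)-M(s))/s$. By Fourier inversion, it suffices to show that $\int|M-M_0|\,dt\le C\vartheta^3$ on both lines.

If $|t|\le1/(9\vartheta)$, then $|s|\le1/(8\vartheta)$. By (4.4),
$$\Big|\log M(s)-\frac{s^2}2\Big|\le\sum_{r\ge3}\frac{|\kappa_r||s|^r}{r!}\le\frac43\vartheta|s|^3\le\frac{|s|^2}6.$$
Expanding the exponential to second order and using (4.4) again gives $|M-M_0|\le C\vartheta^3|s|^9e^{-t^2/3}$.

For every $t$, each exponential factor in (4.3) has modulus at most its value at $t=0$. Using also the concavity of the logarithm, we get
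$$|M(s)|\le M(\pm1)\prod_n(1+t^2\lambda_n^2)^{-1/4}\le C(1+t^2\vartheta^2)^{-1/(16\vartheta^2)}.$$
The integral of this bound over $|t|>1/(9\vartheta)$ is exponentially small in $\vartheta^{-2}$. So is the integral of $|M_0|$. $\Box$

\medskip
We now come to the main result.

\NI{\bf Theorem 5.4:} {\it Let $0<H<1$, $\beta>0$, $\alpha,x_0\in\mathbb R$ and $k\in\{0,1\}$. Define
$$\Psi_T(x)=\frac{x^2+1+2k}{\sqrt{2\beta T}}+\frac{x^5+(4k-1)x^3+(8k+1-2\gamma)x}{4\beta T}-\frac{\sqrt2\,k\,b_H}{(\beta T)^{5/2-2H}}.$$
Then, for every $q\ge0$, as $T\to\infty$,}
$$\sup_{x\in\mathbb R}\,(1+|x|)^q\,\big|P(R_T^{(k)}\le x)-\Phi(x)+\phi(x)\Psi_T(x)\big|=O\big(T^{-3/2}+kT^{2H-3}\big).$$

\NI{\bf Proof:} The asserted error is $O(\eps^2\rho_T)$. By Theorem 4.4, every moment of $R_T^{(k)}$ is bounded for large $T$. For $|x|>T^{1/10}$, Markov's inequality of order $q+20$ gives $P(|R_T^{(k)}|\ge|x|)\le C|x|^{-q}T^{-2}$. The quantities $1-\Phi(|x|)$ and $|\phi(x)\Psi_T(x)|$ obey the same bound. This settles that range.

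Let $|x|\le T^{1/10}$ and $y=\eps x$. By (5.1), $P(R_T^{(k)}\le x)=P(Q\le u)$, where
$$Q=-\frac{Q_y-\kappa_1(y)}{\sqrt{\kappa_2(y)}},\qquad u=\frac{\kappa_1(y)}{\sqrt{\kappa_2(y)}}.$$
Since $\|f_y\|$ and $\|B_y\|$ are bounded, Lemma 5.3 applies to $Q$ for large $T$, with $\vartheta=C\eps$. By Lemma 5.2, the third and fourth cumulants of $Q$ are $-3\eps+O(\eps^3)$ and $15\eps^2+O(\eps^4)$. Therefore
\begin{equation}
P(Q\le u)=\Phi(u)+\phi(u)\Big[\frac\eps2\He_2(u)-\frac{\eps^2}8\big(5\He_3(u)+\He_5(u)\big)\Big]+O(\eps^3e^{-|u|}).\tag{5.3}
\end{equation}
Lemma 5.2 also gives
\begin{align*}
\eps\kappa_1(y)&=x-k\eps(1-\omega_T)+\eps^2(c-k)x+O(\eps^2\rho_T|x|),\\
\eps^2\kappa_2(y)&=(1+\eps x)^2\big[1+\eps^2(c-2k)+O(\eps^2\rho_T(1+|x|))\big].
\end{align*}
Since $k\omega_T=O(\rho_T)$, it follows that
$$u=x-\eps(x^2+k)+\eps^2\big(x^3+(k+\tfrac c2)x\big)+k\eps\omega_T+O\big(\eps^2\rho_T(1+|x|)^4\big).$$
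In particular, $|u-x|\le C\eps(1+x^2)\le1$ for large $T$.

We expand (5.3) about $x$, using $(\phi\He_2)'=-\phi\He_3$. Each Taylor remainder is bounded by $\eps^2\rho_T$ times a polynomial in $|x|$ times $\sup_{|z-x|\le1}\phi(z)$. Thus
$$P(R_T^{(k)}\le x)=\Phi(x)+\phi(x)\big[\eps p_1(x)+\eps^2p_2(x)+k\eps\omega_T\big]+O(\eps^2\rho_Te^{-|x|}),$$
where $p_1(x)=-(x^2+k)+\frac12\He_2(x)=-\frac12(x^2+1+2k)$ and
\begin{align*}
p_2(x)&=x^3+(k+\tfrac c2)x-\tfrac x2(x^2+k)^2+\tfrac12(x^2+k)\He_3(x)-\tfrac58\He_3(x)-\tfrac18\He_5(x)\\
&=-\tfrac18\big[x^5+(4k-1)x^3+(8k-4c)x\big].
\end{align*}
The last step uses $k^2=k$. Substituting $\eps^2=2/T$, $4c=2\gamma-1$ and $\omega_T=b_HT^{2H-2}+O(T^{-1})$ proves the theorem. $\Box$

\NI{\bf Theorem 5.5:} {\it Let $g\in C^1(\mathbb R)$ have a derivative of polynomial growth. Under the conditions of Theorem 5.4,
$$Eg(R_T^{(k)})=Eg(\cN)+E[g'(\cN)\Psi_T(\cN)]+O(\rho_T/T).$$
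In particular,}
\begin{align*}
E\beta_T^{(k)}-\beta&=\frac2T\Big(1+k-\frac{k\,b_H}{(\beta T)^{2-2H}}\Big)+O(T^{-3/2}\rho_T),\\
E(\beta_T^{(k)}-\beta)^2&=\frac{2\beta}T+\frac{13+20k-2\gamma}{T^2}+O(T^{-2}\rho_T).
\end{align*}

\NI{\bf Proof:} Integration by parts gives
$$Eg(R_T^{(k)})-Eg(\cN)=\int_{\mathbb R}g'(x)\big[\Phi(x)-P(R_T^{(k)}\le x)\big]dx.$$
Apply Theorem 5.4 with $q$ large. For the last two formulas take $g(x)=x$ and $g(x)=x^2$, and note that $15+3(4k-1)+(8k+1-2\gamma)=13+20k-2\gamma$. $\Box$

\medskip
Let $G_T$ be the distribution function of $\beta_T^{(k)}$. Let $G_T^0$ be the same function in the Brownian model ($H=\frac12$) with the same $\beta$ and with $x_0=\mu$.

\NI{\bf Theorem 5.6:} {\it Let $\tau\in\mathbb R$. Then
$$\sup_z|G_T(z)-G^0_{T+\tau}(z)|=o(1/T)$$
if and only if $\tau=\gamma/\beta$ and either $k=0$ or $H<\frac34$. If $k=1$ and $H>\frac34$, the supremum is asymptotic to $\pi^{-1/2}b_H(\beta T)^{2H-5/2}$ for every $\tau$.}

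\NI{\bf Proof:} In the Brownian model started at $\mu$, the constant (1.1) vanishes and the last term of $\Psi_T$ is $O(T^{-3/2})$. Let $z=1+\eps x$. Apply Theorem 5.4 to $G_T$ at the point $x$ and to $G^0_{T+\tau}$ at the point $x\sqrt{1+\tau/T}$. Uniformly in $x$, this gives
$$G_T(z)-G_{T+\tau}^0(z)=\phi(x)\Big[\frac{(\gamma-\tau)x}{2T}+\frac{\sqrt2\,k\,b_H}{T^{5/2-2H}}\Big]+o(1/T).$$
The two terms are respectively odd and even in $x$, so they cannot cancel. Both assertions follow, since $b_H>0$. $\Box$

\NI{\bf Remarks:} (i) Theorem 5.4 gives the exact Berry-Esseen rate, without the conditions of [18]. For every $H$, the quantity $\sqrt{\beta T}\sup_x|P(R_T^{(k)}\le x)-\Phi(x)|$ converges to $1/\sqrt{\pi e}$ if $k=0$ and to $3/(2\sqrt\pi)$ if $k=1$.

(ii) For $H=\frac12$, $x_0=\mu$ and $k=0$, Theorem 5.5 recovers the classical bias $2/T$ and risk $2\beta/T+13/T^2$ (cf. [11]). For $k=1$ it recovers the bias $4/T$ (cf. [23]).

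(iii) By Theorem 5.5, for every $H$ the number $-\gamma/\beta$ is the deficiency under quadratic loss, in the sense of Hodges and Lehmann [8], relative to the Brownian model started at $\mu$. When $x_0=\mu$, sub-fractional noise saves observation time for $H<\frac12$ and costs observation time for $H>\frac12$.

\NI{\bf References:}
\begin{description}
\item{[1]} B. Bercu, L. Coutin and N. Savy, Sharp large deviations for the fractional Ornstein-Uhlenbeck process, {\it Theory Probab. Appl.}, {\bf 55} (2011), 575-610.
\item{[2]} T. Bojdecki, L.G. Gorostiza and A. Talarczyk, Sub-fractional Brownian motion and its relation to occupation times, {\it Statist. Probab. Lett.}, {\bf 69} (2004), 405-419.
\item{[3]} C. Cai, Q. Wang and W. Xiao, Mixed sub-fractional Brownian motion and drift estimation of related Ornstein-Uhlenbeck process, arXiv:1809.02038.
\item{[4]} K. Chiba and T. Takabatake, Asymptotically efficient estimation of ergodic rough fractional Ornstein-Uhlenbeck process under continuous observations, arXiv:2204.03271.
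\item{[5]} A. Diedhiou, C. Manga and I. Mendy, Parametric estimation for SDEs with additive sub-fractional Brownian motion, {\it J. Numer. Math. Stoch.}, {\bf 3} (2011), 37-45.
\item{[6]} S. Douissi, Berry-Ess\'een bounds for fractional Vasicek-type processes: continuous and high-frequency regimes, arXiv:2611.23985.
\item{[7]} K. Dzhaparidze and H. van Zanten, A series expansion of fractional Brownian motion, {\it Probab. Theory Related Fields}, {\bf 130} (2004), 39-55.
\item{[8]} J.L. Hodges and E.L. Lehmann, Deficiency, {\it Ann. Math. Statist.}, {\bf 41} (1970), 783-801.
\item{[9]} I. Karatzas and S.E. Shreve, {\it Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.
\item{[10]} M.L. Kleptsyna and A. Le Breton, Statistical analysis of the fractional Ornstein-Uhlenbeck type process, {\it Stat. Inference Stoch. Process.}, {\bf 5} (2002), 229-248.
\item{[11]} R.S. Liptser and A.N. Shiryaev, {\it Statistics of Random Processes II: Applications}, 2nd ed., Springer, Berlin, 2001.
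\item{[12]} S. Lohvinenko and K. Ralchenko, Asymptotic distribution of the maximum likelihood estimator in the fractional Vasicek model, {\it Theory Probab. Math. Statist.}, {\bf 99} (2019), 149-168.
\item{[13]} I. Mendy, Parametric estimation for sub-fractional Ornstein-Uhlenbeck process, {\it J. Statist. Plann. Inference}, {\bf 143} (2013), 663-674.
\item{[14]} I. Nourdin and G. Peccati, {\it Normal Approximations with Malliavin Calculus}, Cambridge University Press, Cambridge, 2012.
\item{[15]} C.J. Nuzman and H.V. Poor, Linear estimation of self-similar processes via Lamperti's transformation, {\it J. Appl. Probab.}, {\bf 37} (2000), 429-452.
\item{[16]} J. Picard, Representation formulae for the fractional Brownian motion, {\it S\'eminaire de Probabilit\'es XLIII}, Springer, Berlin, 2011; arXiv:0912.3168.
\item{[17]} B.L.S. Prakasa Rao, {\it Statistical Inference for Fractional Diffusion Processes}, Wiley, 2010.
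\item{[18]} B.L.S. Prakasa Rao, Berry-Esseen type bound for fractional Ornstein-Uhlenbeck type process driven by sub-fractional Brownian motion, {\it Theory Stoch. Process.}, {\bf 23} (2018), 82-92.
\item{[19]} B.L.S. Prakasa Rao, Maximum likelihood estimation for sub-fractional Vasicek model, arXiv:2106.03350.
\item{[20]} Y. Sakamoto and N. Yoshida, Third-order asymptotic expansion of M-estimators for diffusion processes, {\it Ann. Inst. Statist. Math.}, {\bf 61} (2009), 629-661.
\item{[21]} K. Tanaka, Distributions of the maximum likelihood and minimum contrast estimators associated with the fractional Ornstein-Uhlenbeck process, {\it Stat. Inference Stoch. Process.}, {\bf 16} (2013), 173-192.
\item{[22]} K. Tanaka, W. Xiao and J. Yu, Maximum likelihood estimation for the fractional Vasicek model, {\it Econometrics}, {\bf 8} (2020), no.3, 1-28.
\item{[23]} C.Y. Tang and S.X. Chen, Parameter estimation and bias correction for diffusion processes, {\it J. Econometrics}, {\bf 149} (2009), 65-81.
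\item{[24]} C. Tudor, On the Wiener integral with respect to a sub-fractional Brownian motion on an interval, {\it J. Math. Anal. Appl.}, {\bf 351} (2009), 456-468.
\item{[25]} C.A. Tudor and N. Yoshida, Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process, arXiv:2403.00967.
\item{[26]} O. Vasicek, An equilibrium characterization of the term structure, {\it J. Financial Econ.}, {\bf 5} (1977), 177-188.
\item{[27]} W. Xiao, X. Zhang and Y. Zuo, Least squares estimation for the drift parameters in the sub-fractional Vasicek processes, {\it J. Statist. Plann. Inference}, {\bf 197} (2018), 141-155.
\end{description}

\end{document}
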